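\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\pr}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{\bf The Price of a Product-form Bayes Factor\\ for the One-way Random Effects Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Bayes factors for the balanced one-way random effects model when the number of units grows and the number $r$ of observations per unit is fixed. The price of a Bayes factor is its worst shortfall, per unit, from the best possible growth rate of the log evidence. The closed form of Wang and Sun is a single power of a ratio of sums of squares, and its price is $\frac12\log r$. We show that, among products of $k$ powers of linear functions of this ratio, the least price is $\exp\{-(\pi+o(1))\sqrt k\}$ as $k\to\infty$. The prior on the variance ratio may depend on the sample size in any way. Sums of such products, with $k$ factors in total, still have price at least a constant times $\exp(-15\sqrt k)$. Finally, every product with finite price has an inconsistency region, and one additional term removes it.
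\end{abstract}

\section{Introduction}\label{sec:1}

Let the observations follow the balanced one-way random effects model
\[
y_{ij}=\mu+a_i+e_{ij},\qquad i=1,\dots,p,\quad j=1,\dots,r,
\]
with independent $a_i\sim N(0,\sigma_a^2)$ and $e_{ij}\sim N(0,\sigma^2)$. Put $n=pr$ and $\tau=\sigma_a^2/\sigma^2$. The problem is to test
\[
M_0:\ \tau=0\qquad\mbox{versus}\qquad M_1:\ \tau>0 .
\]
Throughout, $r\ge2$ is fixed and $p\to\infty$. A Bayes factor $BF_{10}$ is consistent under $M_0$ if it tends to $0$ in probability when $\tau=0$. It is consistent at $\tau>0$ if it tends to infinity in probability there.

Westfall and G\"onen (1996) and Garc\'ia-Donato and Sun (2007) obtained consistent Bayes factors for this problem in the form of integrals. Wang and Sun (2013) removed the integral by using a Pearson type VI prior that depends on $n$, following Maruyama (2009) and Maruyama and George (2011). Their formula, later popularized by Faulkenberry (2020), is inconsistent for $\tau<r^{1/(r-1)}-1$. They regard this region as the cost of a closed form. For fixed effects, Moreno, Gir\'on and Casella (2010) found a similar region for intrinsic priors, and Wang (2017) proposed hyper-priors that avoid such regions.

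These works examine particular priors. We know of no lower bound that holds for all priors once the form of the answer is prescribed. Consistency alone cannot give such a bound, because a formula can be consistent while collecting evidence very slowly. We therefore compare the exponential growth rate of $BF_{10}$ with the best possible rate, and call the largest difference the \emph{price}. This resembles the growth regret used for e-values by Gr\"unwald, de Heide and Koolen (2024).

The formula of Wang and Sun is one power of a ratio of sums of squares. We determine what can be achieved with a product of $k$ powers of linear functions of that ratio, allowing arbitrary priors on $\tau$ for each sample size. The least price is positive for every $k$, and equals
\begin{equation}\label{eq:main}
\exp\{-(\pi+o(1))\sqrt k\},\qquad k\to\infty,
\end{equation}
for each $r$. Allowing sums of products can change only the constant in the exponent.

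The rate in (\ref{eq:main}) is familiar from the rational approximation of $|x|$; see Newman (1964) and, for the constant $\pi$, Vyacheslavov (1975) and Stahl (1993). Those theorems do not give (\ref{eq:main}), since our approximant must be the transform of a positive measure. In the lower bound, positivity is what produces the constant $\pi$. In the construction, positivity must survive a very accurate discretization. For the latter we use a theorem of De Angelis (2003), in the way introduced by Bergweiler and Eremenko (2015) for a qualitative problem on zeros of polynomials. We also borrow the conformally mapped Gauss rules of Hale and Trefethen (2008), and the tapered clustering of nodes explained by Trefethen, Nakatsukasa and Weideman (2021).

Section \ref{sec:2} defines the price and gives the new Bayes factor. Section \ref{sec:3} contains the lower bounds, and Section \ref{sec:4} treats consistency. Section \ref{sec:5} lists the limits of the results. The lemmas and proofs are in the Appendix.

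\section{Bayes factor}\label{sec:2}

Let $W_H$, $W_E$ and $W_T=W_H+W_E$ be the between-group, within-group and total sums of squares. Write
\[
u=\frac{W_H}{W_T},\qquad \xi=1-u=\frac{W_E}{W_T},\qquad a=\frac{p-1}2,\qquad b=\frac{n-p}2,\qquad \theta=\frac{r\tau}{1+r\tau}.
\]
We give $(\mu,\sigma^2)$ the prior $1/\sigma^2$ under both models. Under $M_1$, we give $\tau$ an arbitrary probability distribution $\Pi_p$ on $(0,\infty)$. By Proposition 1 of Garc\'ia-Donato and Sun (2007),
\begin{equation}\label{eq:BF}
BF_{10}=B_p(u)=\int(1-\theta)^a(1-\theta u)^{-(a+b)}\,d\Pi_p .
\end{equation}
Under $M_0$ we have $u\sim\mathrm{Beta}(a,b)$, and $B_p(u)$ has mean one.

For $-1<\alpha<b-1$, let $\Pi^{(\alpha)}$ be the Pearson type VI prior under which $\theta\sim\mathrm{Beta}(b-\alpha-1,\alpha+1)$. It gives the Bayes factor of Wang and Sun,
\begin{equation}\label{eq:WS}
BF^{(\alpha)}=C_p(\alpha)\,\xi^{\alpha+1-b},\qquad C_p(\alpha)=\frac{\Gamma(a+\alpha+1)\Gamma(b)}{\Gamma(a+b)\Gamma(\alpha+1)} .
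\end{equation}

We call the sequence $(B_p)$ a \emph{product of size $k$} if, for every large $p$, it agrees on some subinterval of $(0,1)$ with
\begin{equation}\label{eq:prod}
c\prod_{l=1}^k(u-u_l)^{\gamma_l}.
\end{equation}
The numbers $c,u_l,\gamma_l$ may be complex, may depend on $p$ in any way, and need not be bounded. Any branches may be used. We call $(B_p)$ a \emph{sum of size $k$} if it is a sum of expressions (\ref{eq:prod}) whose sizes, each at least one, total at most $k$. The terms need not be positive or real. Thus (\ref{eq:WS}) is a product of size one.

To define the price, put $f_p=p^{-1}\log B_p$ and
\[
I(u)=-\frac12\log(ru)-\frac{r-1}2\log\frac{r(1-u)}{r-1}.
\]
Let $I_+(x)=I(x)$ for $1/r\le x<1$, and $I_+(x)=0$ for $x<1/r$. The function $B_p$ is holomorphic for $\re u<1$, and $f_p$ is convex on $(-1,1)$. By bounding, differentiating and maximizing the integrand in (\ref{eq:BF}), we get
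\begin{equation}\label{eq:basic}
|B_p(u)|\le B_p(\re u),\qquad 0\le f_p'(x)\le\frac r{2(1-x)},\qquad f_p(x)\le I_+(x)+O(1/p),
\end{equation}
the last locally uniformly in $x\in(-1,1)$.

When the true ratio is $\tau$, the statistic $u$ converges in probability to $u_\tau=(1+r\tau)/\{r(1+\tau)\}$. By (\ref{eq:basic}), $p^{-1}\log BF_{10}-f_p(u_\tau)\to0$ in probability. Hence no prior has a growth rate larger than
\[
K(\tau)=I(u_\tau)=\tfrac12\{r\log(1+\tau)-\log(1+r\tau)\}.
\]
The \emph{price} of $(B_p)$ is
\[
\pr=\sup_{\tau>0}\ \limsup_{p\to\infty}\ \{K(\tau)-f_p(u_\tau)\}.
\]
Any fixed prior with full support has price zero, as one sees by restricting (\ref{eq:BF}) to a neighborhood of the true $\tau$. For (\ref{eq:WS}) with fixed $\alpha$, Stirling's formula gives the shortfall $-\frac12\log u_\tau$, so the price is $\frac12\log r$. The inconsistency region of Wang and Sun is the set where this shortfall exceeds $K(\tau)$.

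An obvious way to lower the price is to mix $k$ of the priors $\Pi^{(\alpha)}$, with values of $\alpha$ depending on $p$. Any limiting growth rate is then a maximum of $k$ affine functions of $\log(1+\tau)$. Since $K$ has positive second derivative in that variable, the price is at least a constant times $k^{-2}$. It is far better to mix many of these priors, with weights chosen so that the result factorizes.

\begin{theorem}\label{thm:1}
Fix $r\ge2$, $\alpha>-1$ and $0<\lambda<\pi$. For every sufficiently large $k$, there are a number $\beta>0$ and a real polynomial $Q$ with at most $k-1$ distinct roots, neither depending on $p$, with the following properties.
\begin{itemize}
\item[(a)] For all large $p$, the polynomial $Q(\xi)^{\lfloor\beta p\rfloor}=\sum_jc_j\xi^j$ has positive coefficients and degree less than $b-\alpha-1$.
\item[(b)] For these $p$, the mixture of the priors $\Pi^{(\alpha+j)}$ with weights proportional to $c_j/C_p(\alpha+j)$ has the Bayes factor
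\begin{equation}\label{eq:new}
BF_{10}=\frac1{Z_p}\Bigl(\frac{W_E}{W_T}\Bigr)^{\alpha+1-b}\,Q\Bigl(\frac{W_E}{W_T}\Bigr)^{\lfloor\beta p\rfloor},\qquad Z_p=\sum_j\frac{c_j}{C_p(\alpha+j)} .
\end{equation}
\item[(c)] The Bayes factor (\ref{eq:new}) is a product of size $k$, and its price is at most $e^{-\lambda\sqrt k}$.
\end{itemize}
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

So the Bayes factor of Wang and Sun is multiplied by a power of one fixed polynomial. The normalizing constant $Z_p$ is a finite sum that does not involve the data.

\section{Lower bounds for the price}\label{sec:3}

We now show that no choice of priors improves the exponent in Theorem \ref{thm:1}.

\begin{theorem}\label{thm:2}
Fix $r\ge2$. There are constants $c,C>0$, depending only on $r$, such that the following hold for every $k\ge1$ and every sequence of priors $\Pi_p$ in (\ref{eq:BF}).
\begin{itemize}
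\item[(a)] If $(B_p)$ is a product of size one, then $\pr\ge\frac12\log r$.
\item[(b)] If $(B_p)$ is a product of size $k$, then $\pr\ge\exp(-\pi\sqrt k-Ck^{1/4})$.
\item[(c)] If $(B_p)$ is a sum of size $k$, then $\pr\ge c\exp(-15\sqrt k)$.
\end{itemize}
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

Part (a) says that the formula of Wang and Sun has the least price among formulas of its own size. Part (b) and Theorem \ref{thm:1} together prove (\ref{eq:main}). Part (c) shows that additions and cancellations cannot change the order $\sqrt k$ of the exponent.

The obstruction comes from the constraint $\tau\ge0$. A Bayes factor with small price must follow $e^{pI(u)}$ to the right of $u=1/r$. To the left it cannot grow exponentially, although $e^{pI(u)}$ does. The proof counts the factors needed to make this change at each distance from $1/r$. The first inequality in (\ref{eq:basic}) forces the change to occur, on average, within the angle $\pi/4$ of the positive direction in the complex plane. This angle determines the constant.

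\section{Model selection consistency}\label{sec:4}

The next theorem says in what sense a closed form forces an inconsistency region.

\begin{theorem}\label{thm:3}
Fix $r\ge2$, and let $(B_p)$ be a product of size $k$ with price $\pr<\infty$.
\begin{itemize}
\item[(a)] It is consistent under $M_0$ and at every $\tau$ with $K(\tau)>\pr$. However, there is $\tau_0>0$ such that it is inconsistent at every $\tau\in(0,\tau_0)$.
\item[(b)] Let $\alpha_p=b-1-p^{3/4}$. For large $p$, the Bayes factor $\frac12\{B_p+BF^{(\alpha_p)}\}$ is a sum of size $k+1$ with price at most $\pr$. It is consistent under $M_0$ and at every $\tau>0$.
\end{itemize}
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

Since $K(\tau)\sim r(r-1)\tau^2/4$ as $\tau\to0$, the inconsistency region of (\ref{eq:new}) lies in an interval of length $O(e^{-\lambda\sqrt k/2})$. One further term removes the region. By Theorem \ref{thm:2}(c), no bounded number of further terms reduces the price to zero.

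\section{Concluding remarks}\label{sec:5}

For products of powers, we have found the exact exponential order of the least price over all priors on $\tau$. For sums of products, the constant in the exponent lies between $\pi$ and $15$, and we have not determined it. The lower bounds do not cover arbitrary nested elementary expressions, or formulas that use hypergeometric functions, such as that of Bayarri et al.\ (2012).

All the results concern $p\to\infty$ with $r$ and $k$ fixed. We have not quantified how large $p$ must be in Theorem \ref{thm:1}, and we make no claim about small samples.

The function (\ref{eq:BF}) is also the Bayes factor of a mixture of $g$-priors for balanced fixed effects, with $g=r\tau$. There $u\to u_\tau$ with $\tau=\lim\sum_i(a_i-\bar a)^2/(p\sigma^2)$. Theorems \ref{thm:1} and \ref{thm:2} therefore apply to those mixtures as well.

\section{Appendix}\label{sec:6}

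We use two published results.

\medskip\noindent{\bf Theorem A} (De Angelis, 2003; see also Bergweiler and Eremenko, 2015, Theorem A). {\it Let $P$ be a real polynomial whose first two and last two coefficients are positive. If $|P(v)|<P(|v|)$ for all $v\in\mathbb C\setminus[0,\infty)$, then all coefficients of $P^N$ are positive for all large $N$.}

\medskip\noindent{\bf Theorem B} (the Carleman--Tsuji inequality; Tsuji, 1959, Theorem III.67 and its corollary). {\it Let $w\ge0$ be continuous and subharmonic on $|z|\le\rho_2$, and let it vanish somewhere on each circle $|z|=\rho$. Let $w^*(\rho)$ be its maximum on that circle, and $\Theta(\rho)$ the angular measure of the part where $w>0$. If $\rho_2>4\rho_1$ and $w^*(\rho_1)>0$, then, with an absolute constant $C$,}
\[
w^*(\rho_1)\le C\,w^*(\rho_2)\exp\Bigl(-\pi\int_{2\rho_1}^{\rho_2/2}\frac{d\rho}{\rho\,\Theta(\rho)}\Bigr).
\]

We first prove three lemmas. Lemma \ref{lem:1} is used for Theorems \ref{thm:2} and \ref{thm:3}, and the other two for Theorem \ref{thm:1}. We write $\D$ for the unit disc. The constants $c,C>0$ may depend on $r$ and may change from line to line.

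\begin{lemma}\label{lem:1}
Let $(B_p)$ be a sum of size $k$ with price $\pr<\infty$. Every subsequence has a further subsequence along which $f_p$ converges locally uniformly on $(-1,1)$. The limit $\Lambda$ is convex and nondecreasing, $\Lambda\le I_+$, and $\Lambda\ge I-\pr$ on $[1/r,1)$.

Moreover, there are integers $k_j\ge1$ with $\sum_jk_j\le k$, and functions $U_j$, subharmonic in $\D$ and harmonic off a finite set, such that:
\begin{itemize}
\item[(i)] $U_j(u)\le\Lambda(\re u)$ in $\D$, and $\Lambda=\max_jU_j$ on $(-1,1)$;
\item[(ii)] $R_j=\partial_xU_j-i\partial_yU_j$ is a real rational function, and is a limit of functions of the form $\sum_{l\le k_j}\gamma_l/(u-u_l)$.
\end{itemize}
For a product there is only one $U_j$.
\end{lemma}

\begin{proof}
The claims about $\Lambda$ follow from (\ref{eq:basic}) and the Arzel\`a--Ascoli theorem. We pass to subsequences freely. Below, $Z$ is a finite set that may be enlarged, and estimates are locally uniform on $\D\setminus Z$.

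Write $B_p=\sum T_j$, with each $T_j$ of the form (\ref{eq:prod}). Continuation along a loop in $\D$ multiplies $T_j$ by a constant, so $T_j$ defines a character of the fundamental group of the punctured disc. Functions with distinct characters are linearly independent, and $B_p$ is single valued. Hence the terms with nontrivial characters sum to zero. After deleting them, every $T_j$ is meromorphic in $\D$.

A sequence of nonzero rational functions of bounded degree has a subsequence that, after division by constants, converges off a finite set to a nonzero rational function. We can thus choose $P=P_p$ so that each $T_j'/(PT_j)$ converges to a rational function. Here either $P=p$, or $P/p\to\infty$ and some limit is nonzero.

Group the terms according to these limits. Take a group with limit $R$ and $m$ members. Write its sum as $TY$, where $T$ is one member, and discard the group if $Y\equiv0$. Then $Y$ is a sum of $m$ functions whose logarithmic derivatives are rational, of bounded degree, and $o(P)$.

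Put $\mathcal D=P^{-1}d/du$. An operator $\mathcal D-o(1)$ annihilates the first summand of $Y$. It multiplies each other summand by a rational function of bounded degree. That summand either vanishes or has its logarithmic derivative changed by $O(1)$. Repeating this step gives an equation
\[
\mathcal D^mY=\sum_{i<m}e_i\,\mathcal D^iY,\qquad e_i\to0 .
\]
Let $\|Y\|=\sum_{i<m}|\mathcal D^iY|$. Apply Gronwall's inequality to $\sum_{i<m}\eta^{-i}|\mathcal D^iY|$, with $\eta>0$ arbitrarily small. It shows that $\log\|Y\|$ oscillates by $o(P)$ on compact subsets of $\D\setminus Z$. Therefore $P^{-1}\log(|T|\,\|Y\|)$ converges to $\pm\infty$, or to a harmonic function $U$ with $\partial_xU-i\partial_yU=R$.

Fix $u_0\notin Z$, where the distinct limits $R$ take distinct values. Consider $(TY)(u_0+\zeta/P)$, divided by $T(u_0)\|Y\|(u_0)$, as a function of $\zeta$. By the differential equation, each of its limit functions is a nonzero polynomial times $e^{R(u_0)\zeta}$. Such functions from different groups are linearly independent. Hence
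\begin{equation}\label{eq:nocancel}
\max_{|\zeta|\le1}|B_p(u_0+\zeta/P)|\asymp\max_{\rm groups}\,(|T|\,\|Y\|)(u_0).
\end{equation}

Suppose that $P/p\to\infty$. By (\ref{eq:basic}) and (\ref{eq:nocancel}), every limit of $P^{-1}\log(|T|\,\|Y\|)$ is at most $0$. If $R\ne0$, it is negative by the maximum principle. The sum of such a group is $O(e^{-cP})$, which is negligible on the scale $e^{O(p)}$. Delete these groups and repeat the argument with the remaining terms. Since $\Lambda$ is finite, we reach $P=p$ after finitely many rounds, with some terms left.

Now (\ref{eq:basic}) and (\ref{eq:nocancel}) give (i) off $Z$. Discard the groups with limit $-\infty$, and those for which $U=\Lambda$ at only finitely many real points. At a real point where $U=\Lambda$, the inequality in (i) gives $\partial_yU=0$. So each remaining $R$ is real at infinitely many real points, and is a real rational function. Finally, $U$ is bounded above near each point of $Z$, so it has at worst a negative logarithmic pole there. It therefore extends subharmonically, and (i) extends by continuity.
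\end{proof}

\begin{lemma}\label{lem:2}
Let $\kappa>0$, and let $\omega$ be a finite positive measure with infinite support on a compact interval $J$ of length $\ell$. For each $m\geq1$ there is a positive measure $\nu$ on $m$ points of $J$, with the same mass as $\omega$, such that
\[
\Bigl|\int f\,d(\nu-\omega)\Bigr|\le C(\ell,\kappa)\,\omega(J)\,\sup|f|\,\exp\Bigl(-\frac{2\pi\kappa m}{\ell+2\kappa}\Bigr)
\]
for every $f$ harmonic in the complex $\kappa$-neighborhood of $J$. Also, $\int f\,d(\nu-\omega)=o(1)\,\omega(J)$ as $m\to\infty$, uniformly in $\omega$ and in $f$ from an equicontinuous family on $J$.
\end{lemma}

\begin{proof}
Map the neighborhood, slit along $J$, conformally onto $1<|w|<R$, respecting conjugation. Curves joining its two boundary components have length at least $\kappa$, and its area is at most $2\kappa(\ell+2\kappa)$. Extremal length gives $\log R\ge\pi\kappa/(\ell+2\kappa)$.

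By reflection, $(w+w^{-1})/2$ maps the whole neighborhood conformally onto the interior of an ellipse, and maps $J$ onto $[-1,1]$. Let $\nu$ be the $m$-point Gauss rule for $\omega$ in this coordinate. It is positive and exact for polynomials of degree less than $2m$.

The Chebyshev coefficients of $f$ on $[-1,1]$ are at most $4R^{-i}\sup|f|$, as one sees by taking Fourier coefficients of $\{f(z)+f(\bar z)\}/2$ on the confocal ellipses. This proves the first claim. The second follows from uniform polynomial approximation.
\end{proof}

The third lemma needs some notation. We use the variable $v=(r-1)/(r\xi)$, which equals $1+\tau$ at $u=u_\tau$. For complex $v$, put
\[
t=v-1,\qquad\rho=|v|,\qquad d=|v|-\re v,\qquad\mbox{so that}\quad|t|^2=(\rho-1)^2+2d .
\]
Let $\mathcal C=\{v:\ |v|\ge1,\ |v|^r=|rv-r+1|\}$. On each circle $|v|=\rho$, the function $|rv-r+1|$ increases with $|\arg v|$. It follows that $\mathcal C$ is a Jordan curve around $\D$. It consists of conjugate pairs $\zeta(s),\overline{\zeta(s)}$, for $0\le s\le s_*$, where
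\[
|\zeta(s)|^2=1+s,\qquad 2\re\zeta(s)=A(s):=2+s-\frac{(1+s)^r-1-rs}{r(r-1)} .
\]
The points $\zeta(0)=1$ and $\zeta(s_*)<-1$ are real. The curve is smooth except at $1$, where $\zeta(s)=1+(1+i)s/2+O(s^2)$ is analytic in $s$. Put
\[
q(v,s)=(v-\zeta(s))(v-\overline{\zeta(s)})=v^2-A(s)v+1+s .
\]
This is a polynomial in $s$. For bounded complex $s$ and all $t$,
\begin{equation}\label{eq:q}
q(v,s)=\tfrac12\{s-(1+i)t\}\{s-(1-i)t\}+O\bigl(|s|^2(|s|+|t|)\bigr).
\end{equation}

Define $G(v)=(r-1)^{-1}\log|v^r/(rv-r+1)|$ outside $\mathcal C$, and $G=0$ on and inside $\mathcal C$. Then $bG(v)=pI(u)$ for $v\ge1$. Also, $G$ is the Green function of the exterior of $\mathcal C$ with pole at infinity. Hence it is, up to a constant, the logarithmic potential of the equilibrium measure of $\mathcal C$. That measure has density $|\nabla G|/2\pi\asymp|\zeta-1|$ with respect to arc length. Pairing conjugate points gives a measure $\omega$ on $[0,s_*]$ with
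\begin{equation}\label{eq:G}
G(v)=\int\log|q(v,s)|\,d\omega(s)+\mbox{const},\qquad\omega[0,s_*]=\tfrac12,\qquad\omega[0,s]\asymp s^2 .
\end{equation}
Finally, put
\[
\psi(v,s)=\log q(\rho,s)-\log|q(v,s)|,\qquad D_\delta(v)=\int_\delta^{s_*}\psi(v,s)\,d\omega(s).
\]
Then $D_0(v)=G(\rho)-G(v)\ge0$, with strict inequality if $\rho>1$ and $d>0$. But $D_0$ vanishes on $\D$, which leaves no room for a discretization error. Removing the corner of $\mathcal C$ creates the room we need.

\begin{lemma}\label{lem:3}
For all small $\delta>0$ and all $v\notin[0,\infty)$,
\[
D_\delta(v)\ge\frac{c\,\delta^2d}{(|t|+\delta)^2}\qquad\mbox{and}\qquad D_\delta(v)\ge c\min\Bigl\{D_0(v),\frac d{(1+\rho)^2}\Bigr\}.
\]
\end{lemma}

\begin{proof}
Direct expansion gives
\begin{equation}\label{eq:S}
q(v,s)q(\bar v,s)-q(\rho,s)^2=2d\,S(s),\qquad S(s)=A(s)(\rho^2+1+s)-2(1+s)(\rho+\re v).
\end{equation}
Thus $\psi=-\frac12\log\{1+2dS/q(\rho,s)^2\}$. We have
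\[
S(0)=|t|^2+(\rho-1)^2>0,\qquad S'(0)=(1-\rho)(3-\rho)+2d,\qquad S''(0)=1-\rho^2,
\]
and $S''=A''(s)(\rho^2+1+s)+2A'(s)$ is strictly decreasing for $s\ge0$. If $\rho\ge1$, then $S$ is concave. If $\rho<1$, then $S$ increases while it is convex, and is concave afterwards. In both cases $S$ changes sign at most once, from positive to negative. Also, for bounded complex $s$,
\begin{equation}\label{eq:S2}
|S(s)-S(0)|\le C|s|(|t|+|t|^2)+C|s|^2(1+|t|^2).
\end{equation}

Suppose first that $S(\delta)\le0$. Then $\psi\ge0$ on $[\delta,s_*]$. On the fixed interval near $s_*$ where $A\le-1$, we have $S\le-(1+\rho^2)$, and hence $\psi\ge cd/(1+\rho)^2$. So $D_\delta\ge cd/(1+\rho)^2$. This gives both bounds, because $\delta(1+\rho)\le2(|t|+\delta)$.

Suppose next that $S(\delta)>0$. Then $\psi<0$ on $[0,\delta]$. For $s\le c\min(|t|,1)$, (\ref{eq:S2}) gives $S\ge|t|^2/2$, while $q(\rho,s)\le C|t|^2$. Hence $-\psi\ge cd/|t|^2$ for these $s$. By (\ref{eq:G}),
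\[
D_\delta=D_0-\int_0^\delta\psi\,d\omega\ge D_0+\frac{cd}{|t|^2}\min(\delta,|t|)^2,
\]
and both bounds follow again.
\end{proof}

\bigskip\noindent{\bf Proof of Theorem \ref{thm:1}.}

\smallskip\emph{Step 1: discretization.} Fix a small $\eta>0$, and put $\kappa=\pi/4-2\eta$ and $\ell=1/\eta$. Then fix a sufficiently small $s_1>0$. Constants may depend on these choices, and $o(1)$ refers to an integer $M\to\infty$. Put
\[
s_j=s_1e^{-(j-1)\ell},\qquad\delta=s_{M+1},\qquad J_j=[s_{j+1},s_j]\quad(1\le j\le M),\qquad J_0=[s_1,s_*].
\]
For $j\ge1$, apply Lemma \ref{lem:2} to $\omega$ on $J_j$, in the variable $\log s$, with
\[
m_j=\Bigl\lceil\frac{\ell+2\kappa}{2\pi\kappa}\log\frac{M^3s_j^2}{\delta^2}\Bigr\rceil
\]
nodes. For $f$ harmonic in the $\kappa$-neighborhood of $\log J_j$, the error is at most
\begin{equation}\label{eq:err}
CM^{-3}\delta^2\sup|f| .
\end{equation}

Let $\mathcal N$ be a compact neighborhood of the arc of $\mathcal C$ that corresponds to $J_0$. Choose it symmetric, inside $\{|v|>1\}$, and disjoint from $[0,\infty)$. For $v\notin\mathcal N$, we have $|q(v,s)|\asymp(1+\rho)^2$ for $s$ in a fixed complex neighborhood of $J_0$. Apply Lemma \ref{lem:2} to that neighborhood, in the variable $s$, with $m_0=\lceil M^{3/2}\rceil$ nodes. The error for harmonic $f$ is $Ce^{-cM^{3/2}}\sup|f|=o(\delta^2)\sup|f|$.

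Let $\nu$ be the sum of all these rules. It has mass $\omega[\delta,s_*]<\frac12$, and the number of its nodes satisfies
\begin{equation}\label{eq:count}
\sum_{j=0}^Mm_j=(1+o(1))\frac{\ell(\ell+2\kappa)}{2\pi\kappa}M^2 .
\end{equation}

\smallskip\emph{Step 2: positivity survives.} We claim that, for large $M$,
\begin{equation}\label{eq:gap}
\int\psi(v,s)\,d\nu(s)\ge\tfrac12D_\delta(v)\qquad\mbox{for all }v\notin[0,\infty).
\end{equation}
Call $J_0$ \emph{close} to $v$ if $v\in\mathcal N$. For $j\ge1$, call $J_j$ close to $v$ if
\[
\eta\le|\arg t|\le\pi/2-\eta\qquad\mbox{and}\qquad e^{-\ell-3}s_j\le|t|\le4s_j .
\]
Only boundedly many intervals are close to a given $v$, and none is close to a point of $[0,\infty)$.

Suppose that $J_j$, with $j\ge1$, is not close to $v$. Let $\log s$ lie in the $\kappa$-neighborhood of $\log J_j$. Put $X=|t|+|s|$ and $X_0=|\rho-1|+|s|$. The point $s$ is separated from $(1\pm i)t$ in argument or in modulus. Since $s_1$ is small, (\ref{eq:q}) gives
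\begin{equation}\label{eq:qsize}
|q(v,s)|\asymp|q(\bar v,s)|\asymp X^2,\qquad|q(\rho,s)|\asymp X_0^2 .
\end{equation}
So $\psi$ has the harmonic extension $-\frac12\log|q(v,s)q(\bar v,s)/q(\rho,s)^2|$. We bound it in two cases.
\begin{itemize}
\item If $X_0\ge X/4$, then (\ref{eq:S}) and the bound $|S|\le CX^2$ from (\ref{eq:S2}) give $|\psi|\le Cd/X^2$.
\item If $X_0<X/4$, then $d\ge X^2/4$ and $X<4$. Hence $|\psi|\le C\log(1/\delta)\le CMd/X^2$.
\end{itemize}
Similarly, $|\psi|\le Cd/(1+\rho)^2$ near $J_0$ when $v\notin\mathcal N$. By (\ref{eq:err}) and Lemma \ref{lem:3}, the intervals that are not close to $v$ contribute a total error of
\[
o(1)\,\frac{\delta^2d}{(|t|+\delta)^2}=o(D_\delta(v)).
\]

Now suppose that $J_j$ is close to $v$, and put $s_0=1$. We show first that $D_\delta(v)\ge cs_j^2$. For $j=0$ this follows from Lemma \ref{lem:3} and the compactness of $\mathcal N$. For $j\ge1$, Taylor's formula for $G$ gives
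\[
D_0(v)=\tfrac r2\min\{(\re t)^2,(\im t)^2\}+O(|t|^3)\ge c|t|^2 .
\]
Also $d\asymp|t|^2\asymp s_j^2$, so Lemma \ref{lem:3} applies again.

It remains to show that the error on $J_j$ is at least $-o(s_j^2)$. The term $\log q(\rho,s)$ of $\psi$ has error $o(s_j^2)$, because $\log|q(\rho,s)/s_j^2|$ is bounded and harmonic in the relevant neighborhood.

For the term $\log|q(v,s)|$ we need only an upper bound on the error. Fix $\epsilon>0$, and replace $\log|v-\zeta|$ by the larger function $\log\max(|v-\zeta|,\epsilon s_j)$, for $\zeta=\zeta(s)$ and for its conjugate. This increases the $\omega$-integral by at most $C\epsilon s_j^2$, since the equilibrium density on this arc is $O(s_j)$. The new functions are equicontinuous in $\log s$ (in $s$ when $j=0$), uniformly in $v$ and $j$. As $\min_jm_j\to\infty$, their quadrature error is $o(s_j^2)$ by Lemma \ref{lem:2}. Since $\epsilon$ is arbitrary, this proves (\ref{eq:gap}).

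\smallskip\emph{Step 3: accuracy.} Let $v\ge1$. By (\ref{eq:qsize}), $|\log|q(v,s)/v^2||\le CM$ in the neighborhoods used above. By (\ref{eq:q}) and (\ref{eq:G}), the integral of $|\log(q/v^2)|$ over $[0,\delta]$ with respect to $\omega$ is $O(M\delta^2)$. Hence (\ref{eq:G}) and (\ref{eq:err}) give
\begin{equation}\label{eq:acc}
\log v+\int\log\frac{q(v,s)}{v^2}\,d\nu(s)=G(v)+\mbox{const}+O(M\delta^2),\qquad\mbox{uniformly in }v\ge1 .
\end{equation}

\smallskip\emph{Step 4: the polynomial.} Fix a large $M$. By (\ref{eq:gap}) and Lemma \ref{lem:3},
\begin{equation}\label{eq:gap2}
\int\psi(v,s)\,d\nu(s)\ge\frac{c_Md}{(1+\rho)^2}\qquad\mbox{for some }c_M>0 .
\end{equation}
At each node, $\psi\ge-dS/q(\rho,s)^2\ge-C_Md/(1+\rho)^2$, and $\log(q/v^2)$ is bounded for $v\ge1$. We may therefore increase the weights of $\nu$ slightly to rational numbers, while keeping (\ref{eq:acc}), (\ref{eq:gap2}) with a smaller $c_M$, and a total mass below $\frac12$. Let $g$ be a common denominator of the weights, and put
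\[
P(v)=\prod_sq(v,s)^{g\nu\{s\}} .
\]
This polynomial is real and monic, with $P(0)>0$. By (\ref{eq:gap2}), $|P(v)|<P(|v|)$ off $[0,\infty)$. Take $v=-\rho$ in (\ref{eq:gap2}), and let $\rho\to0$ and $\rho\to\infty$. This shows that the second and the next-to-last coefficients of $P$ are positive. So Theorem A applies.

Let $Q(\xi)=v^{-\deg P}P(v)$ with $v=(r-1)/(r\xi)$, and let $\beta=(r-1)/(2g)$, so that $\beta p=b/g$. Since $\deg Q<g$, part (a) follows. Part (b) follows from (\ref{eq:WS}), because (\ref{eq:BF}) is linear in the prior.

\smallskip\emph{Step 5: the price.} Let $\Phi=\xi^{\alpha+1-b}Q(\xi)^{\lfloor\beta p\rfloor}$. By (\ref{eq:acc}), for large $p$ there is a constant $\Phi_p>0$ such that
\[
\Phi=\Phi_p\,\xi^{\alpha+1}\exp\{pI(u)+O(pM\delta^2)\},\qquad1/r\le u<1 .
\]
The number $Z_p$ is the mean of $\Phi$ under $\mathrm{Beta}(a,b)$. Since $\Phi$ increases with $u$, the range $u<1/r$ contributes at most its value at $1/r$. By Stirling's formula, the $\mathrm{Beta}(a,b)$ density times $\xi^{\alpha+1}e^{pI(u)}$ equals $e^{o(p)}u^{-3/2}(1-u)^\alpha$, which is integrable on $[1/r,1)$. Hence
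\[
Z_p\le\Phi_p\exp\{O(pM\delta^2)+o(p)\},\qquad\pr\le CM\delta^2\le CMe^{-2\ell M}.
\]
The polynomial $Q$ has at most $2\sum_jm_j$ distinct roots. Given $k$, take the largest $M$ for which this number is at most $k-1$. By (\ref{eq:count}),
\[
2\ell M=(1+o(1))\Bigl(\frac{4\pi\kappa}{1+2\kappa/\ell}\Bigr)^{1/2}\sqrt k .
\]
The coefficient of $\sqrt k$ tends to $\pi$ as $\eta\to0$, which proves (c). \qed

\bigskip\noindent{\bf Proof of Theorem \ref{thm:2}.}

We may assume that $\pr<\infty$, and apply Lemma \ref{lem:1}.

\smallskip(a) Here $\Lambda'=R_1$ is either zero or the reciprocal of an affine function. Since $I-\Lambda$ is bounded as $u\to1$, we must have $R_1=(r-1)/\{2(1-u)\}$. Then $I-\Lambda=-\frac12\log u+c'$, and $c'\ge0$ because $\Lambda\le I$ near $1$. Taking $u=1/r$ gives $\pr\ge\frac12\log r$.

\smallskip(b) and (c). Suppose that $\pr\le\eps$, where $\eps>0$ is smaller than a constant depending only on $r$. Put $L=\log(1/\eps)$ and $\ell=\sqrt L$. It suffices to show that
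\begin{equation}\label{eq:goal}
k\ge\frac{L^2}{\pi^2}-CL^{3/2}\ \mbox{ for products},\qquad k\ge\frac{L^2}{20\pi^2}-CL^{3/2}\ \mbox{ for sums},
\end{equation}
since $20\pi^2<15^2$. We may assume that $k\le L^2$.

\smallskip\emph{Step 1: two thresholds.} Use the coordinate $z=u-1/r=\rho e^{i\phi}$, in which $I=c_0z^2+O(|z|^3)$ with $c_0>0$. Put
\[
V_j=U_j-\re I,\qquad F_j=z(R_j-I').
\]
Then $F_j$ is a real rational function of degree at most $k_j+2$. We have $|\partial_\phi V_j|\le|F_j|$, and $\rho V_j'(\rho)=F_j(\rho)$ on the positive axis. Near $z=0$, the function $V_j$ is subharmonic and symmetric under conjugation. By Lemma \ref{lem:1},
\begin{equation}\label{eq:V}
V_j\le0\ \mbox{ for real }z,\qquad V_j\le C|z|^2,\qquad V_j\le-c_0\re z^2+C|z|^3\ \mbox{ for }\re z\le0 .
\end{equation}
Moreover, $\max_jV_j(\rho)\ge-\eps$ for small $\rho\ge0$. Put
\[
\rho_-=e^{3\ell}\sqrt\eps,\qquad\rho_+=e^{-3\ell},\qquad H(\rho)=\log\frac{e^{-3\ell}\rho^2}{e^\ell\eps}.
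\]
On $[\rho_-,\rho_+]$ we have $0<H\le L$, and
\begin{equation}\label{eq:H}
\int_{\rho_-}^{\rho_+}H\,\frac{d\rho}\rho=\frac{L^2}4-O(L^{3/2}).
\end{equation}

Let $E_j$ be the set of $\rho\in[\rho_-,\rho_+]$ with $V_j(\rho)\ge-\eps$ and $|F_j(\rho)|\le e^\ell\eps$. The function $V_j$ has $O(k_j)$ intervals of monotonicity. So the integral of $|F_j|\,d\rho/\rho$ over the set where $-\eps\le V_j\le0$ is at most $Ck_j\eps$. Therefore the sets $E_j$ cover $[\rho_-,\rho_+]$ apart from a set of logarithmic measure at most $Cke^{-\ell}\le1$.

For $\rho\in[\rho_-,\rho_+]$ with $V_j(\rho)\ge-\eps$, let $\vartheta_j(\rho)$ be the least $\phi\in[0,\pi]$ such that
\[
|F_j(\rho e^{i\phi})|\ge e^{-3\ell}\rho^2 .
\]
Such a $\phi$ exists. Otherwise $V_j(-\rho)\ge-\eps-\pi e^{-3\ell}\rho^2$, contrary to (\ref{eq:V}).

\smallskip\emph{Step 2: a length--area inequality.} We claim that
\begin{equation}\label{eq:la}
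\int_{E_j}\frac{H(\rho)}{\vartheta_j(\rho)}\,\frac{d\rho}\rho\le\pi(k_j+4).
\end{equation}
Assume that $E_j$ is nonempty, and put $h=\log(|F_j|/e^\ell\eps)$. Regard $H$ as a function of $|z|$, and let $\Psi=h/H$ on the annulus $\rho_-<|z|<\rho_+$.

For $0<\gamma<1$, the function $h-\gamma H$ is harmonic on the Riemann sphere apart from logarithmic poles. The poles at which it tends to $+\infty$ have total weight at most $\deg F_j+2\le k_j+4$. By Green's formula, for almost every $\gamma$, the integral of $|\nabla(h-\gamma H)|$ along its zero set is at most $2\pi(k_j+4)$. On the level set $\Psi=\gamma$ we have $H\nabla\Psi=\nabla(h-\gamma H)$. The coarea formula now gives
\[
\iint_{0<\Psi<1}H|\nabla\Psi|^2\,dx\,dy\le2\pi(k_j+4).
\]
If $\rho\in E_j$, then $\Psi$ passes from a value at most $0$ to the value $1$ on each of the two arcs $0\le\pm\phi\le\vartheta_j(\rho)$. By the Cauchy--Schwarz inequality, the integral of $|\partial_\phi\Psi|^2$ over the part of this circle where $0<\Psi<1$ is at least $2/\vartheta_j(\rho)$. This proves (\ref{eq:la}).

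Now sum (\ref{eq:la}) over $j$, and use $\vartheta_j\le\pi$, $\sum_j(k_j+4)\le5k$ and (\ref{eq:H}). This gives (\ref{eq:goal}) for sums.

\smallskip\emph{Step 3: the average angle for a product.} There is now only one index $j$, which we omit. We have $V\ge-\eps$ on $[0,\rho_+]$, so $\vartheta$ is defined on all of $[\rho_-,\rho_+]$. Take a subinterval $[\rho_1,\rho_2]$ with $\rho_2=e^\ell\rho_1$.

If $\rho\in[\rho_1,\rho_2]$ and $0\le\phi\le\vartheta(\rho)$, then $V\le\pi e^{-3\ell}\rho_2^2$. If $\rho\le\rho_2$ and $3\pi/4\le\phi\le\pi$, then $V\le C\rho_2^3$ by (\ref{eq:V}). Both bounds are at most $C_1e^{-\ell}\rho_1^2$, for a suitable constant $C_1$.

Let $w=(V-C_1e^{-\ell}\rho_1^2)_+$ in the upper half of the disc $|z|\le\rho_2$, and $w=0$ in the lower half. Since $V\le0$ on the real axis, $w$ is continuous and subharmonic. In the notation of Theorem B,
\[
\Theta(\rho)\le\{3\pi/4-\vartheta(\rho)\}_+\quad\mbox{on }[\rho_1,\rho_2],\qquad w^*(\rho_2)\le C\rho_2^2 .
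\]
The mean of $V$ on $|z|=\rho_1$ is at least $V(0)\ge-\eps\ge-e^{-6\ell}\rho_1^2$. But $V\le-c\rho_1^2$ on the part of this circle where $|\phi|\ge5\pi/6$. By symmetry, it follows that $w^*(\rho_1)\ge c\rho_1^2$. The maximum principle then gives $\vartheta<3\pi/4$ on $[\rho_1,\rho_2]$, and Theorem B gives
\[
\int_{2\rho_1}^{\rho_2/2}\frac\pi{3\pi/4-\vartheta}\,\frac{d\rho}\rho\le2\ell+C .
\]
By convexity,
\[
\frac\pi{3\pi/4-\vartheta}\ge2+\frac4\pi\Bigl(\vartheta-\frac\pi4\Bigr),\qquad\frac1\vartheta\ge\frac4\pi-\frac{16}{\pi^2}\Bigl(\vartheta-\frac\pi4\Bigr).
\]
The first inequality yields $\int_{\rho_1}^{\rho_2}(\vartheta-\pi/4)\,d\rho/\rho\le C$. Since $E$ omits logarithmic measure at most one, the second yields
\[
\int_{E\cap[\rho_1,\rho_2]}\frac1\vartheta\,\frac{d\rho}\rho\ge\frac{4\ell}\pi-C .
\]
Divide $[\rho_-,\rho_+]$ into $O(\ell)$ such subintervals and one shorter remainder. On each of them $H$ varies by at most $2\ell$. From (\ref{eq:la}) and (\ref{eq:H}) we obtain
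\[
\pi(k+4)\ge\frac4\pi\cdot\frac{L^2}4-O(L^{3/2}),
\]
which is (\ref{eq:goal}) for products. \qed

\bigskip\noindent{\bf Proof of Theorem \ref{thm:3}.}

(a) Consistency when $K(\tau)>\pr$ follows from the definition of the price. Let $\Lambda$ be any limit from Lemma \ref{lem:1}. Its derivative is a rational function, and is bounded near each point of $(-1,1)$.

Suppose that $\Lambda(1/r)=0$. Since $\Lambda\le I_+$, we get $\Lambda'(1/r)=0$. As $\Lambda$ is convex and nondecreasing, $\Lambda'$ vanishes to the left of $1/r$, and hence everywhere. This contradicts $\Lambda\ge I-\pr$ near $1$.

Thus $\Lambda(1/r)<0$ for every such limit, which gives consistency under $M_0$. For any one of these limits, $\Lambda(u_\tau)<0$ for all small $\tau>0$. At these $\tau$, the Bayes factor tends to $0$ in probability along the corresponding subsequence.

\smallskip(b) For each $\tau\ge0$, we have $\log\xi=\log(1-u_\tau)+O_P(p^{-1/2})$. Stirling's formula in (\ref{eq:WS}) gives
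\[
\log BF^{(\alpha_p)}=p^{3/4}\log(1+\tau)-\frac{p^{1/2}}{r(r-1)}+O_P(p^{1/4}).
\]
This tends to $-\infty$ when $\tau=0$, and to $+\infty$ when $\tau>0$. Together with (a), this proves consistency of the average. The average is at least $B_p/2$, so its price is at most $\pr$. \qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bayarri, M. J., Berger, J. O., Forte, A. and Garc\'ia-Donato, G. (2012). Criteria for Bayesian model choice with application to variable selection. \emph{Ann. Statist.} 40, 1550--1577.

Bergweiler, W. and Eremenko, A. (2015). Distribution of zeros of polynomials with positive coefficients. \emph{Ann. Acad. Sci. Fenn. Math.} 40, 375--383. arXiv:1409.4640.

De Angelis, V. (2003). Asymptotic expansions and positivity of coefficients for large powers of analytic functions. \emph{Int. J. Math. Math. Sci.} 16, 1003--1025.

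Faulkenberry, T. J. (2020). The Pearson Bayes factor: an analytic formula for computing evidential value from minimal summary statistics. arXiv:2011.09549.

Garc\'ia-Donato, G. and Sun, D. (2007). Objective priors for hypothesis testing in one-way random effects models. \emph{Canad. J. Statist.} 35, 303--320.

Gr\"unwald, P., de Heide, R. and Koolen, W. (2024). Safe testing. \emph{J. R. Stat. Soc. Ser. B} 86, 1091--1128.

Hale, N. and Trefethen, L. N. (2008). New quadrature formulas from conformal maps. \emph{SIAM J. Numer. Anal.} 46, 930--948.

Maruyama, Y. (2009). A Bayes factor with reasonable model selection consistency for ANOVA model. arXiv:0906.4329.

Maruyama, Y. and George, E. I. (2011). Fully Bayes factors with a generalized $g$-prior. \emph{Ann. Statist.} 39, 2740--2765.

Moreno, E., Gir\'on, F. J. and Casella, G. (2010). Consistency of objective Bayes factors as the model dimension grows. \emph{Ann. Statist.} 38, 1937--1952.

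Newman, D. J. (1964). Rational approximation to $|x|$. \emph{Michigan Math. J.} 11, 11--14.

Stahl, H. (1993). Best uniform rational approximation of $|x|$ on $[-1,1]$. \emph{Russian Acad. Sci. Sb. Math.} 76, 461--487.

Trefethen, L. N., Nakatsukasa, Y. and Weideman, J. A. C. (2021). Exponential node clustering at singularities for rational approximation, quadrature, and PDEs. \emph{Numer. Math.} 147, 227--254.

Tsuji, M. (1959). \emph{Potential Theory in Modern Function Theory}. Maruzen, Tokyo.

Vyacheslavov, N. S. (1975). On the uniform approximation of $|x|$ by rational functions. \emph{Soviet Math. Dokl.} 16, 100--104.

Wang, M. (2017). Mixtures of $g$-priors for analysis of variance models with a diverging number of parameters. \emph{Bayesian Anal.} 12, 511--532.

Wang, M. and Sun, X. (2013). Bayes factor consistency for one-way random effects model. arXiv:1302.6320.

Westfall, P. H. and G\"onen, M. (1996). Asymptotic properties of ANOVA Bayes factors. \emph{Comm. Statist. Theory Methods} 25, 3101--3123.

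\endgroup
\end{document}
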